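# The Price of Differential Privacy for Arbitrary Stochastic Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret must be added to an *arbitrary* stochastic bandit algorithm to make it $\epsilon$-differentially private. For $K\ge4$ Bernoulli arms with means bounded away from $0$ and $1$, and a horizon $T\ge \mathrm{poly}(K/\epsilon)$, the answer is $\Theta(K\log^3(T)/\epsilon^2)$. This is also the largest gap, over all priors, between the private and non-private Bayes-optimal regrets. The upper bound comes from Hold-and-Release, a wrapper that runs the given algorithm unchanged and obtains privacy by delaying and dropping observations. Applied to Thompson Sampling, it adds only $O(K\log(T)/\epsilon)$ to the actual non-private regret. The lower bound holds against every private algorithm. We also prove that algorithms that use each observation once, the design behind the known optimal private algorithms, must pay $K\,T^{\Omega(1)}$.

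## 1 INTRODUCTION

In a stochastic multi-armed bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and sees a random reward from that arm. When each reward is the response of a patient or a customer, later pulls can reveal it. Differential privacy limits this leak.

Private bandit algorithms have mostly been built one at a time. Hu and Hegde [2022] did this for Thompson Sampling. Their DP-TS maintains running sums with a tree of noise variables. Their Lazy-DP-TS uses each observation once and has the order-optimal regret $\sum_{j:\Delta_j>0}O(\log(T)/\Delta_j+\log(T)/\epsilon)$. They identify single use as the reason for optimality, and other optimal algorithms share this design [Sajed and Sheffet, 2019, Hu et al., 2021, Azize et al., 2025].

These results suggest that privacy costs an additive $K\log(T)/\epsilon$. However, Lazy-DP-TS inherits only the order of a regret *bound* for Thompson Sampling, and not its actual performance. The results also say little to a learner who has an informative prior, knows how the arms are related, or has computed the Bayes-optimal policy. We therefore ask:

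*Given any bandit algorithm, is there a private algorithm that does almost as well on every instance? How large must the difference be?*

**Contribution.** (1) We give a wrapper that makes any algorithm $\epsilon$-differentially private (Theorem 1). It adds $O(K\log^3(T)/\epsilon^2)$ regret on every instance with means bounded away from $0$ and $1$, with no multiplicative loss (Theorem 2). (2) We prove a matching lower bound, which holds whether or not the private algorithm simulates the original one (Theorem 3). (3) We show that using each observation once raises this price to a power of $T$ (Theorem 4). For the general problem, a tree as in DP-TS is optimal and the lazy design is not.

## 2 PROBLEM DEFINITION AND BACKGROUND

### 2.1 STOCHASTIC MULTI-ARMED BANDITS

An instance is a vector $\mu$ of $K$ means. In round $t$ the environment draws a vector $X_t$ with independent entries $X_j(t)\sim\mathrm{Bernoulli}(\mu_j)$. The algorithm pulls $J_t$ and observes only $X_{J_t}(t)$. Let $N_j(t)$ count the pulls of arm $j$ up to round $t$, and let $\Delta_j=\max_i\mu_i-\mu_j$. The regret of an algorithm $\pi$ is
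$$\mathcal R(\pi,\mu)=\sum_{j}\Delta_j\,\mathbb E[N_j(T)] .$$
Algorithms may know $T$. We assume $2\le K\le T$ and $1/T\le\epsilon<1$.

We fix $\gamma\in(0,1/4]$ and evaluate regret on instances in $[\gamma,1-\gamma]^K$. Constants in upper bounds may depend on $\gamma$. Proposition 6 shows that some such restriction is needed. Privacy is always required on all reward sequences.

### 2.2 DIFFERENTIAL PRIVACY

**Definition 1.** *An algorithm is $\epsilon$-differentially private if changing one vector in any reward sequence $(X_1,\dots,X_T)$ changes the probability of each sequence of pulls by a factor of at most $e^\epsilon$.*

The *price of privacy* is
$$\mathrm{Price}(K,T,\epsilon)=\sup_{\pi}\ \inf_{\pi'}\ \sup_{\mu\in[\gamma,1-\gamma]^K}\big(\mathcal R(\pi',\mu)-\mathcal R(\pi,\mu)\big),$$
where $\pi$ ranges over all algorithms and $\pi'$ over the $\epsilon$-differentially private ones.

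**Definition 2.** *An algorithm is $\epsilon$-lazy if it accesses observations only through queries. A query applies an $\epsilon$-differentially private mechanism to a set of observations that no earlier query has used. The arms, sets and mechanisms may depend arbitrarily on the algorithm's own coins and on earlier answers.*

A lazy algorithm may keep and combine all its noisy answers. The class contains Lazy-DP-TS, DP-SE [Sajed and Sheffet, 2019], Anytime-Lazy-UCB [Hu et al., 2021], and DP-IMED and DP-KLUCB [Azize et al., 2025].

### 2.3 RELATED WORK

Mishra and Thakurta [2015] privatized UCB and Thompson Sampling using the tree mechanism of Dwork et al. [2010] and Chan et al. [2011]. Shariff and Sheffet [2018] proved an $\Omega(K\log(T)/\epsilon)$ lower bound. For unstructured Bernoulli bandits, Azize et al. [2025] identified the asymptotically optimal coefficient of $\log T$. Ou et al. [2024] analyzed the privacy of Gaussian Thompson Sampling itself, with a guarantee that weakens as $T$ grows.

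Among general reductions, Asi et al. [2025] privatize adversarial bandit algorithms and obtain regret of order $\sqrt{KT/\epsilon}$, a multiplicative loss. Smith [2011] shows that privacy is asymptotically free for a broad class of non-interactive estimators.

Our wrapper is closest to private sampling [Raskhodnikova et al., 2021, Cheu and Nayak, 2024]. In particular, Zare Moayedi et al. [2026] generate $m$ Gaussian samples in dimension $d$ from $\widetilde O(m+d\sqrt m/\epsilon)$ inputs, offline and under approximate privacy. We need an online sampler under pure privacy whose surplus of inputs over outputs is polylogarithmic.

Several ingredients are known. Feeding a black box from per-arm queues is due to Joulani et al. [2013]. Binomial noise appears in Dwork et al. [2006], and privacy through subsampling in Chaudhuri and Mishra [2006]. Mixing in a rare fallback distribution is a standard route to pure privacy. Our lower bound uses the two-armed problem of Feldman [1962], a search problem in the style of Zigangirov [1966], and the recent tight lower bound for continual counting of Harrison and Leeman [2026], which builds on Bairaktari et al. [2026].

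## 3 ALGORITHM AND ANALYSIS

If i.i.d. observations are delayed or dropped by a rule that ignores their values, the resulting stream is still i.i.d. An algorithm fed this stream behaves exactly as usual. Meanwhile, the number of ones being held back is random, and it masks the running sum. We arrange the delays along a tree, so that few observations are held at any time.

**Notation.** $\log$ has base $2$ and $\ln$ has base $e$. We write $a_+=\max\{a,0\}$.

### 3.1 Algorithm

Set $L=C_1\log T$ and $q=1/(25T^3)$. Let $W$ be the least power of two that is at least $C_2L/\epsilon^2$. The constants $C_1,C_2$ depend only on $\gamma$ and are chosen in Appendix B.

The observations of each arm are split into epochs $r=\lceil\log\epsilon\rceil,\lceil\log\epsilon\rceil+1,\dots$. Epoch $r$ has parameters
$$d=1+r_+,\qquad p=2^{\min\{r,0\}-1},\qquad b=2pdW,\qquad \sigma=\sqrt{pb}.$$
It consists of batches $u=1,\dots,2^{d-1}$ of $b$ observations each. No arm gets past epoch $\lceil\log T\rceil$.

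The last batch of an epoch has no parent. The *parent* of any other batch $u$ is $u$ plus the largest power of two dividing $u$. The *path* of $u$ consists of $u$ and its ancestors, and has at most $d$ batches.

The *ideal rule* is the following. When a batch is complete, each of its observations is released at once with probability $p$, independently. The others are held until the parent batch is complete and are released then. If there is no parent, they are dropped.

The ideal rule is not private on extreme data, so we implement it through counts with two safeguards. Let $B(\cdot\mid x)$ be the $\mathrm{Binomial}(x,p)$ law, and let $G(k\mid x)\propto e^{-|k-px|/\sigma}$ for $k\in\mathbb Z$. An independent copy of the next procedure runs for each arm, epoch and reward value $a\in\{0,1\}$.

**Procedure Count**, on completion of batch $u$

1. Let $x_u$ be the larger of $\lceil\gamma b/2\rceil$ and the number of observations equal to $a$ in batch $u$.
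2. Mark $u$ with probability $q$. Call $u$ *broken* if it lies on the path of a marked batch, and *intact* otherwise.
3. Draw $k_u$ from $B(\cdot\mid x_u)$ if $u$ is intact, and from $G(\cdot\mid x_u)$ if it is broken.
4. Output $y_u=k_u+\sum_{v:\,\mathrm{parent}(v)=u}(x_v-k_v)$.

**Algorithm 1** Hold-and-Release

1. **Input:** algorithm $\pi$ and parameters $\epsilon,\gamma,T$. Create an empty queue for each arm.
2. Ask $\pi$ for its next arm $j$.
3. **While** the queue of $j$ is empty:
   - Pull $j$ until its next batch is complete.
   - Run Count for $a=0,1$, obtaining $y^0$ and $y^1$.
   - Append $(y^0)_+$ zeros and $(y^1)_+$ ones to the queue, in uniformly random order.
4. Remove the first entry of the queue, give it to $\pi$ as its reward, and go to Line 2.

The algorithm halts after $T$ real pulls. If $\pi$ completes its $T$ rounds first, the remaining pulls go to arm 1.

### 3.2 Analysis

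Write $\pi'$ for Algorithm 1 with input $\pi$, and $N'_j(t)$ for its pull counts.

**Theorem 1.** *For every $\pi$, the algorithm $\pi'$ is $\epsilon$-differentially private.*

*Proof sketch.* A change in $x_u$ is hidden by shifting $k_v$ by one at every ancestor $v$ of $u$. This costs little unless the sum of squared binomial deviations along the path is large. In that case the same output is far more likely to arise with $u$ marked, and then the shift is always cheap. Controlling this sum, instead of each deviation separately, gives the optimal power of $\log T$. Appendix B has the full proof. □

**Theorem 2.** *Let $\mu\in[\gamma,1-\gamma]^K$ and*
$$H(m)=\min\left\{\frac{\log T+\sqrt{m\log T}}{\epsilon},\ \frac{\log^3T}{\epsilon^2}\right\}.$$
*A run of $\pi'$ can be coupled with an ordinary run of $\pi$ so that the following holds with probability at least $1-1/T$. The copy of $\pi$ inside $\pi'$ follows the ordinary run, and $N_j'(t)\le N_j(t)+O(H(N_j(t)))$ for all $j$ and all $t\le T$. Consequently,*
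$$\mathcal R(\pi',\mu)\le\mathcal R(\pi,\mu)+1+\sum_j\Delta_j\cdot O\big(H(\mathbb E[N_j(T)])\big)\le \mathcal R(\pi,\mu)+O\left(\frac{K\log^3T}{\epsilon^2}\right).$$

The proof is in Appendix C.

**Remark.** (a) Thompson Sampling with Beta priors has $\mathbb E[N_j(T)]=O(\log(T)/\Delta_j^2)$ for sub-optimal $j$ [Agrawal and Goyal, 2017]. The wrapper therefore adds $O(K\log(T)/\epsilon)$ to its actual regret, without shifting the posterior.

(b) For general rewards $X\in[0,1]$, first replace $X$ by a $\mathrm{Bernoulli}(1/4+X/2)$ variable. Then (a) recovers the bound of Lazy-DP-TS on all instances, for a known horizon.

(c) By Cauchy–Schwarz, the added regret is also $O\big((K\log T+\sqrt{K\mathcal R(\pi,\mu)\log T})/\epsilon\big)$. So the leading constant of any regret that grows faster than $K\log(T)/\epsilon^2$ is preserved. By concavity, the same holds for Bayes regret.

## 4 LOWER BOUNDS

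The next two theorems assume $K\ge4$ and $T\ge(K/\epsilon)^{C_0}$, where $C_0$ is an absolute constant.

**Theorem 3.** *There are an algorithm $\pi$ and instances $\nu_0,\dots,\nu_{K-2}\in[1/4,3/4]^K$ such that every $\epsilon$-differentially private algorithm $\pi'$ satisfies*
$$\max_i\big(\mathcal R(\pi',\nu_i)-\mathcal R(\pi,\nu_i)\big)=\Omega\left(\frac{K\log^3T}{\epsilon^2}\right).$$

**Theorem 4.** *For the same algorithm and instances, every $\epsilon$-lazy algorithm $\pi'$ satisfies*
$$\max_i\big(\mathcal R(\pi',\nu_i)-\mathcal R(\pi,\nu_i)\big)=\Omega\big(K\,T^{1/1000}\big).$$

*Proof sketch of Theorems 3 and 4.* Two nearly equal arms compete to be the best. The cheap way to decide between them is to check whether one of $K-2$ costly probe arms has a slightly raised mean. The algorithm $\pi$ always pulls the leading probe.

To keep up, a competitor must track which of any two probes is ahead, that is, the sign of a random walk. An exact identity expresses its extra pulls through its tracking errors. We then hide a worst-case counting instance inside the walk and decode its running sums from the tracker's guesses. Thus the extra pulls are at least a constant times the mean squared error of a private counter. Appendix D has the full proof. □

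**Corollary 5.** *Under the same assumptions, $\mathrm{Price}(K,T,\epsilon)=\Theta(K\log^3(T)/\epsilon^2)$. The supremum, over priors on $[\gamma,1-\gamma]^K$, of the difference between the optimal private and non-private Bayes regrets has the same order.*

*Proof.* Theorem 2 gives both upper bounds, and Theorem 3 gives the first lower bound. Let $P$ be the bound in Theorem 3. Mixtures of private algorithms are private, so the vectors $(\mathcal R(\pi',\nu_i)-\mathcal R(\pi,\nu_i))_i$ form a convex set. This set misses the open orthant where all coordinates are below $P$. A separating hyperplane has a non-negative normal. After normalization, this normal is a prior under which every private algorithm loses at least $P$ against $\pi$. □

**Remark.** (a) Theorem 3 does not conflict with the known optimal bounds. Those hold up to constant factors, or on a fixed instance as $T\to\infty$. Here we measure an additive difference on instances that depend on $T$.

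(b) Measured in pulls, the effect already appears for two arms with means $1/2\pm T^{-1/2}$ in random order. Apply Lemmas 9 and 10 with $n=\tau=T$. They show that every private algorithm pulls the worse arm $\Omega(\log^3(T)/\epsilon^2)$ more times than the Bayes-optimal rule, in expectation.

Finally, a polylogarithmic price is impossible if the means can be arbitrarily close to the boundary.

**Proposition 6.** *If the means range over all of $[0,1]^3$ and $\epsilon\le10^{-3}$, the price of privacy is $\Omega(\sqrt T)$.*

## 5 CONCLUSION

For Bernoulli means bounded away from $0$ and $1$, one wrapper privatizes every bandit algorithm at an additive cost of order $K\log^3(T)/\epsilon^2$. No method does better in general, and this cost cannot be reached if each observation is used only once. Unlike Lazy-DP-TS, the wrapper needs a bound on the horizon. An anytime version, the exact price for lazy algorithms, and the sharp dependence on $\gamma$ remain open.

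## References

S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *Journal of the ACM*, 2017.

H. Asi, V. Raman, and K. Talwar. Faster rates for private adversarial bandits. *ICML*, 2025.

A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, and D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613, 2025.

K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

K. Chaudhuri and N. Mishra. When random sampling preserves privacy. *CRYPTO*, 2006.

A. Cheu and D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512, 2024.

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.

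C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

D. Feldman. Contributions to the "two-armed bandit" problem. *Annals of Mathematical Statistics*, 1962.

C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

B. Hu and N. Hegde. Near-optimal Thompson sampling-based algorithms for differentially private stochastic bandits. *UAI*, 2022.

B. Hu, Z. Huang, and N. A. Mehta. Optimal algorithms for private online learning in a stochastic environment. arXiv:2102.07929, 2021.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

N. Mishra and A. Thakurta. (Nearly) optimal differentially private stochastic multi-arm bandits. *UAI*, 2015.

T. Ou, M. Avella Medina, and R. Cummings. Thompson sampling itself is differentially private. arXiv:2407.14879, 2024.

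S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. *NeurIPS*, 2021.

T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on optimal private stopping rule. *ICML*, 2019.

R. Shariff and O. Sheffet. Differentially private contextual linear bandits. *NeurIPS*, 2018.

A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. *STOC*, 2011.

J. Upadhyay. An exposition of GPT Astra's proof of lower bound on DP continual counting. arXiv:2609.28528, 2026.

R. Zare Moayedi, M. H. Yassaee, and J. B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146, 2026.

K. Sh. Zigangirov. On a problem in optimal scanning. *Theory of Probability and Its Applications*, 1966.

# APPENDIX

Appendix A collects known facts. Appendices B and C prove the guarantees of Algorithm 1. Appendices D and E prove the lower bounds.

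## A USEFUL FACTS AND INEQUALITIES

**Fact 1.** *There are absolute constants $C,c_0>0$ such that, for $p\le1/2$, $px\ge1$ and $D=|k-px|$,*
$$\mathbb P\{\mathrm{Binomial}(x,p)=k\}\le \frac{C}{\sqrt{px}}\exp\left(-c_0\min\left\{\frac{D^2}{px},D\right\}\right).$$

To see this, split the trials into two halves. One half must deviate from its mean by at least $D/2$, which Bernstein's inequality controls. The other must then take a prescribed value, which has probability $O(1/\sqrt{px})$.

**Fact 2.** *Consider simple symmetric random walk from $0$. (i) The number of visits to $x\ne0$ in one excursion from $0$ has mean $1$ and variance $4|x|-2$. (ii) The first passage time to $x>0$ exceeds $t$ with probability at most $x/\sqrt t$.*

A *counter* reads $z_1,\dots,z_k\in\{\pm1\}$ in order. After reading $z_a$ it outputs an estimate $\widehat Z_a$ of $Z_a=z_1+\dots+z_a$. Its *error* is $\max_z\frac1k\sum_a\mathbb E(\widehat Z_a-Z_a)^2$.

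**Fact 3** ([Harrison and Leeman, 2026]; see also [Upadhyay, 2026]). *There are absolute constants $c,k_0>0$ such that, for $k\ge k_0$ and $k^{-1/2}\le\epsilon<1$, every $\epsilon$-differentially private counter has error at least $c\log^3(k)/\epsilon^2$.*

Their bound is $\Omega(\log^3(k\epsilon)/\epsilon^2)$ for inputs in $\{0,1\}$, which implies this form.

## B PROOFS FOR THEOREM 1

Fix an epoch. Since $p\ge\epsilon/2$, its parameters satisfy
$$\frac{\sigma}{b}=\frac p\sigma=\frac1{\sqrt{2dW}},\qquad \sigma^2=2p^2dW\ge\frac{\epsilon^2W}{2}.\tag{1}$$

**Lemma 7.** *There are $A\ge2$ and $c_1>0$, depending only on $\gamma$, such that the following holds when $\sigma\ge A$. Let $x\in[\gamma b/2,b]$ and $k$ be integers, and put $w=|k-px|/\sigma$. Let $(k',x')$ be $(k,x\pm1)$, or, if $p=1/2$, possibly $(k\pm1,x)$. Then:*

1. $B(k\mid x)\le A\,e^{-c_1\min\{w^2,\sigma^2\}}\,G(k\mid x)$.
2. $G(k\mid x)\le e^{2\sigma/b}\,G(k'\mid x')$.
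3. *If $w\le\gamma\sigma/8$, then* $B(k\mid x)\le e^{A(w+1)\sigma/b}\,B(k'\mid x')$.

We now fix the constants. Take $C_2=128A^2/\gamma^2$, so that (1) gives
$$\sigma\ge A,\qquad \sqrt L\le\gamma\sigma/8,\qquad A\sqrt{2L/W}\le\epsilon/4.\tag{2}$$
Since $d\le\lceil\log T\rceil+1$ and $\epsilon\ge1/T$, we can take $C_1$ so large that
$$d\le L,\qquad A^de^{-c_1L}\le q\epsilon/4,\qquad e^{-L}\le q.\tag{3}$$

**Lemma 8.** *Let $x,x'$ be two vectors of clipped counts for one epoch that differ by one in a single batch. For every output vector $y$ of Count, $\mathbb P_x\{y\}\le e^{\epsilon/2}\,\mathbb P_{x'}\{y\}$.*

*Proof of Theorem 1.* Fix a sequence of pulls. Given a reward sequence, form for each arm the list of rewards that these pulls would reveal, padded with zeros. Consider the version of Algorithm 1 that reads each arm's rewards from its list. It produces the fixed sequence with the same probability as the original, because with the same coins the two versions agree until they leave that sequence.

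Neighbouring reward sequences give lists that differ in at most one entry. This entry affects at most two copies of Count, and changes one clipped count by at most one in each. By Lemma 8, the joint probability of all outputs of Count changes by a factor of at most $e^\epsilon$. The pulls are a function of these outputs and of independent coins. □

*Proof of Lemma 7.* For Part 1, the normalizing constant of $G$ is at most $1+2\sigma$, so $G(k\mid x)\ge e^{-w}/(3\sigma)$. As $\gamma\sigma^2/2\le px\le\sigma^2$, Fact 1 gives
$$B(k\mid x)\le C\sqrt{2/\gamma}\;\sigma^{-1}e^{-c_0w\min\{w,\sigma\}}.$$
If $\sigma\ge2/c_0$, then $w\le\frac{c_0}2w\min\{w,\sigma\}+\frac2{c_0}$. Part 1 follows with $c_1=c_0/2$ and $A$ large enough.

For Part 2, moving $x$ by one changes both the exponent and the logarithm of the normalizing constant by at most $p/\sigma$. Moving $k$ by one changes only the exponent, by at most $1/\sigma$, which equals $2p/\sigma$ when $p=1/2$. Now use (1).

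For Part 3, the assumption gives $|k-px|\le px/4$. So $0<k\le5x/8$, and $k\ge3x/8$ if $p=1/2$. The four possible values of $B(k\mid x)/B(k'\mid x')$ are
$$\frac{x+1-k}{(x+1)(1-p)},\qquad\frac{x(1-p)}{x-k},\qquad\frac{k+1}{x-k},\qquad\frac{x-k+1}{k},$$
where the last two occur only for $p=1/2$. Each is at most $1+6(|k-px|+1)/x$, and hence at most $1+(12/\gamma)(w+1)\sigma/b$. □

*Proof of Lemma 8.* Suppose $x'_u=x_u+\zeta$ with $\zeta=\pm1$. For fixed counts, the map $k\mapsto y$ is triangular and is a bijection of integer vectors. Let $k$ produce $y$ under $x$. Define $k'_v=k_v-\zeta$ for each proper ancestor $v$ of $u$, and $k'_v=k_v$ otherwise.

Then $x'_v-k'_v=x_v-k_v+\zeta$ along the whole path of $u$, so $k'$ produces $y$ under $x'$. Proper ancestors exist only when $p=1/2$, so Lemma 7 applies at every batch of the path.

Summing over the set $M$ of marked batches, write $\mathbb P_x\{y\}=\sum_Mf(M)$, where
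$$f(M)=\mathbb P\{M\}\prod_{v\text{ intact}}B(k_v\mid x_v)\prod_{v\text{ broken}}G(k_v\mid x_v).$$
Define $f'(M)$ in the same way from $(k',x')$. Put $w_v=|k_v-px_v|/\sigma$. Call $M$ *calm* if the sum of $w_v^2$ over the intact batches on the path of $u$ is at most $L$. Every $M$ containing $u$ is calm, since this sum is then empty.

If $M$ is calm, (2) lets us use Part 3 of Lemma 7 at the intact batches of the path. We use Part 2 at the broken ones. By Cauchy–Schwarz and (1)–(3),
$$f(M)\le \exp\left(\frac{A(\sqrt{dL}+d)}{\sqrt{2dW}}\right)f'(M)\le e^{\epsilon/4}f'(M).$$

If $M$ is not calm, adding $u$ to it breaks exactly the intact batches on the path of $u$. This multiplies $\mathbb P\{M\}$ by at least $q$. Over these batches $\sum_v\min\{w_v^2,\sigma^2\}\ge L$, because $\sigma^2\ge L$. Part 1 and (3) give
$$f(M)\le q^{-1}A^de^{-c_1L}f(M\cup\{u\})\le\tfrac\epsilon4 f(M\cup\{u\}).$$
The sets $M\cup\{u\}$ obtained this way are distinct and calm. Therefore
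$$\mathbb P_x\{y\}\le\left(1+\tfrac\epsilon4\right)\sum_{M\text{ calm}}f(M)\le e^{\epsilon/2}\,\mathbb P_{x'}\{y\}.\qquad\square$$

## C PROOFS FOR THEOREM 2

Draw in advance an infinite i.i.d. list of rewards for each arm. Apply the ideal rule to it, shuffling the observations that are released together. The positions of the released observations are distinct and independent of the values. So each released stream is again i.i.d. with mean $\mu_j$, independently across arms. Running $\pi$ for $T$ rounds on these streams is an ordinary run of $\pi$.

Let $\mathcal E$ be the event that every batch in the epochs up to $\lceil\log T\rceil$, for every arm, satisfies three conditions:

- It is unmarked in both copies of Count.
- It contains each reward value at least $\gamma b/2$ times.
- At least $pb/2$ of its observations are released at once.

There are at most $5KT$ such batches. By Chernoff's bound, (2) and (3), each fails with probability at most $2q+2e^{-\gamma b/8}+e^{-pb/8}\le5q$. Hence $\mathbb P\{\mathcal E\}\ge1-1/T$. Without clipping or marks, Count has the law of the counts released by the ideal rule. We couple the two so that they agree on $\mathcal E$, and work on $\mathcal E$.

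Every reward given to $\pi$ is a distinct real observation. So at real round $t$, the inner copy of $\pi$ has begun at most $t$ rounds. Fix an arm $j$ that has been pulled, and consider its last batch begun by round $t$, say in epoch $r$. When this batch began, the queue was empty. So the number $m$ of observations released earlier satisfies $m\le N_j(t)$. We bound $N'_j(t)-m$ in three cases.

*The first epoch.* Here $N'_j(t)\le b\le2\epsilon W$.

*A later epoch with $r\le0$.* Here $N'_j(t)\le2^{r+1}W$. The previous batch released at least $2^{2r-4}W$ observations. Thus $N_j'(t)\le\min\{8\sqrt{mW},2W\}$.

*An epoch with $r\ge1$.* Epochs up to $0$ drop at most $2W$ observations, and each later epoch $r'$ drops at most $(r'+1)W$. When batch $u$ begins, the batches holding observations are those $v<u$ whose parent is at least $u$. For each $0\le i<r$, at most one such $v$ has $2^i$ as its largest power-of-two divisor. Counting batch $u$ as well,
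$$N'_j(t)-m\le2W+(r-1)rW+(r+1)^2W\le2(r+1)^2W.$$
This is $O(W\log^2T)$. It is also $O(\sqrt{mW})$, since epoch $r-1$ released at least $2^{r-3}W$ observations.

As $W=O(\log(T)/\epsilon^2)$, all three cases give $N'_j(t)\le m+O(H(m))$. The function $H$ is non-decreasing, which proves the bound on pulls. The regret bound follows because $H$ is concave and the complement of $\mathcal E$ contributes at most $1$. □

## D PROOFS FOR THEOREMS 3 AND 4

Set
$$n=\lfloor T^{1/50}\rfloor,\qquad\eta=n^{-1/2},\qquad\lambda=\ln\frac{1+2\eta}{1-2\eta},\qquad V=n^{14},\qquad\Delta=V/T,\qquad K'=K-2.$$
We take $C_0$ so large that $n$ exceeds any constant needed below, $K\le n$, and $n\ge300\lceil\epsilon^{-2}\rceil^{10}$. Note that $4\eta\le\lambda\le5\eta$.

**Instances.** Arms $1,\dots,K'$ are *probes*. The other two arms are called *yes* and *no*.

- In $\nu_0$, every probe has mean $1/2-\eta$, *no* has mean $3/4$, and *yes* has mean $3/4-\Delta$.
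- In $\nu_i$ for $i\ge1$, probe $i$ has mean $1/2+\eta$ and the other probes have mean $1/2-\eta$. Now *yes* has mean $3/4$ and *no* has mean $3/4-\Delta$.

We write $\mathbb P_i,\mathbb E_i$ for a run on $\nu_i$, and $N_j$ for $N_j(T)$. The *score* $S_j$ of a probe is its number of observed ones minus its number of observed zeros.

**The algorithm $\pi$.** Let $h=\lceil\ln(K'n^9)/\lambda\rceil$ and $\alpha=K'e^{-\lambda h}$, so that $n^{-9}/2\le\alpha\le n^{-9}$. The algorithm repeatedly pulls a probe with the largest score. Once a score reaches $h$, it plays *yes* for the remaining rounds. If this has not happened after $K'n^2$ pulls, it plays *no* for the remaining rounds.

**Trackers.** A *tracker* reads signs $\xi_1,\dots,\xi_n$ and outputs $g_{s+1}\in\{\pm1\}$ before reading $\xi_{s+1}$. With $D_s=\xi_1+\dots+\xi_s$, its loss is
$$\ell=\sum_{s=0}^{n-1}(-g_{s+1}D_s)_+ .$$
Privacy and laziness of a tracker refer to the signs.

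**Lemma 9.** *Let $n\ge300\lceil\epsilon^{-2}\rceil^{10}$ be sufficiently large, and let the signs be independent and fair. An $\epsilon$-differentially private tracker has $\mathbb E\ell=\Omega(\sqrt n\log^3(n)/\epsilon^2)$. An $\epsilon$-lazy tracker has $\mathbb E\ell=\Omega(\sqrt n\cdot n^{1/20})$.*

Any bandit algorithm and any two probes $i\ne j$ define a tracker. Let $\tau=N_i+N_j$. For $s\le\tau$, put $g_s=+1$ if the $s$-th pull from $\{i,j\}$ is $i$, and $g_s=-1$ otherwise. Write the reward of this pull as $(1+g_s\xi_s)/2$. For $s>\tau$, put $g_s=+1$ and let $\xi_s$ be a fresh fair sign. For $s\le\tau$, the sum $D_s$ is the value of $S_i-S_j$ after $s$ pulls from the pair.

Let $\mathbb Q$ be the law of the run when $i$ and $j$ have mean $1/2$ and all other arms are as in $\nu_i$, or equivalently $\nu_j$. Under $\mathbb Q$ the signs are independent and fair. The tracker simulates this run, drawing all other rewards itself.

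Given those rewards and a sequence of pulls, flipping one sign changes at most one observed reward. So a private algorithm gives a private tracker. Likewise, each query of a lazy algorithm is a private query to the corresponding signs, so a lazy algorithm gives a lazy tracker.

Put $\Lambda^\pm_s=\prod_{t\le s}(1\pm2\eta\xi_t)$ and $\rho=\sqrt{1-4\eta^2}$. Then $\Lambda^\pm_s=\rho^se^{\pm\lambda D_s/2}$.

**Lemma 10.** *For every algorithm and all probes $i\neq j$,*
$$\mathbb E_iN_j+\mathbb E_jN_i=\mathbb E_{\mathbb Q}\sum_{s=0}^{\tau-1}\Big(\min\{\Lambda_s^+,\Lambda_s^-\}+|\Lambda_s^+-\Lambda_s^-|\,\mathbf 1\{g_{s+1}D_s<0\}\Big).$$

**Lemma 11.** *We have $\mathcal R(\pi,\nu_0)\le n^3+V\alpha$. On $\nu_i$ with $i\ge1$, the algorithm $\pi$ has $\mathbb E_iN_i\le h/(2\eta)$, and its pulls of the arm "no" contribute at most $1$ to its regret.*

**Lemma 12.** *Suppose $\mathcal R(\pi',\nu_i)\le\mathcal R(\pi,\nu_i)+n^2$ for all $i\ge0$. Then $\pi'$ satisfies $\frac1{K'}\sum_{i\ge1}\mathbb E_iN_i\ge h/(2\eta)-1$. It also satisfies $\mathbb E_{\mathbb Q}\,\rho^\tau\le4n^{-2}$ for every pair of probes.*

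*Proof of Theorems 3 and 4.* Let $\Psi=\log^3(n)/\epsilon^2$ in the private case and $\Psi=n^{1/20}$ in the lazy case. Since $K\Psi\le n^2$, we may assume the hypothesis of Lemma 12.

The number $F=\sum_{s\ge0}\mathbb E_{\mathbb Q}\min\{\Lambda^+_s,\Lambda_s^-\}$ is finite and does not depend on the algorithm. Because $\pi$ pulls a leading probe, it has $g_{s+1}D_s\ge0$ for all $s<\tau$. Lemma 10 gives
$$\mathbb E_iN_j+\mathbb E_jN_i\le F\qquad\text{for }\pi.\tag{4}$$

Now consider $\pi'$. We have $\min\{\Lambda_s^+,\Lambda_s^-\}\le\rho^s$ and $1-\rho\ge2/n$. So the terms of $F$ with $s\ge\tau$ contribute at most $\mathbb E_{\mathbb Q}\rho^\tau/(1-\rho)\le2/n$.

For $s\le n$ we have $\rho^s\ge e^{-3}$, and therefore
$$|\Lambda_s^+-\Lambda_s^-|=2\rho^s\sinh(\lambda|D_s|/2)\ge4e^{-3}\eta|D_s|.$$
Also $\ell\le n^2$, and $\mathbb Q\{\tau<n\}\le4e^3n^{-2}$ by Markov's inequality. Lemmas 10 and 9 now give
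$$\mathbb E_iN_j+\mathbb E_jN_i\ge F-\frac2n+4e^{-3}\eta\,\big(\mathbb E_{\mathbb Q}\ell-4e^3\big)\ge F+\Omega(\Psi)\qquad\text{for }\pi'.\tag{5}$$

On $\nu_i$, probe $i$ has gap $1/4-\eta$ and the other probes have gap $1/4+\eta$. Average the regret over $i=1,\dots,K'$. By (4), (5) and Lemmas 11 and 12,
$$\frac1{K'}\sum_{i\ge1}\big(\mathcal R(\pi',\nu_i)-\mathcal R(\pi,\nu_i)\big)\ge\frac1{4K'}\binom{K'}2\,\Omega(\Psi)-2=\Omega(K\Psi).$$
Both theorems follow from $n=\lfloor T^{1/50}\rfloor$. □

*Proof of Lemma 9.* Let $k=\lfloor(n/300)^{1/10}\rfloor$ and $m=k^4$. We turn the tracker into a counter for $z\in\{\pm1\}^k$.

*Step 1: a random script.* A script is a sequence of signs with $k$ empty slots. Let $U_s$ be the sum of its first $s$ entries, with slots counted as $0$. The script has $k$ phases, each generated as follows.

1. Write a *masking block* of $m$ entries. One uniformly random position is a slot, and the others are fair signs.
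2. Write fair signs until $U=0$.
3. Write fair signs until $U$ has completed $m$ further excursions from $0$.

Let $I_a$ be the set of times in the third part of phase $a$. After the last phase, continue with fair signs. We obtain $\xi$ by putting $z_a$ in slot $a$. Thus $D_s=U_s+Z_a$ for $s\in I_a$.

Call the script *good* if its phases end before time $n$, and $U$ visits every integer in $[-k,k]$ at least $m/2$ times during every $I_a$.

By Fact 2(i) and Chebyshev's inequality, the second condition fails with probability at most $2k^2\cdot16k/m=32/k$. The total length of the phases is stochastically at most $2km$ plus a first passage time to $2km$. By Fact 2(ii), this passage time exceeds $256(km)^2$ with probability at most $1/8$. Since $n\ge300(km)^2$, the script is good with probability at least $1/2$.

*Step 2: the counter.* Draw a script conditioned on being good, independently of $z$, and run the tracker on $\xi$. After phase $a$, output an integer $\widehat Z_a\in[-k,k]$ that minimizes
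$$\ell_a(y)=\sum_{s\in I_a}\big(-g_{s+1}(U_s+y)\big)_+ .$$
This uses only $z_1,\dots,z_a$. Flipping $z_a$ flips one sign, so the counter is $\epsilon$-differentially private if the tracker is.

Take integers $y<y+\theta$ in $[-k,k]$ and $0<t<\theta$. At a time when $U_s=-y-t$, the guess $g_{s+1}$ is wrong for one of $y$ and $y+\theta$. It then costs at least $\min\{t,\theta-t\}$. Each such level is visited at least $m/2$ times, so
$$\ell_a(y)+\ell_a(y+\theta)\ge\frac m2\cdot\frac{\theta^2-1}4 .$$
Since $\ell_a(\widehat Z_a)\le\ell_a(Z_a)$, we get $(\widehat Z_a-Z_a)^2\le1+16\,\ell_a(Z_a)/m$. Moreover $\sum_a\ell_a(Z_a)\le\ell$.

Let $\mathbb P_z,\mathbb E_z$ refer to the experiment with an unconditioned script. Conditioning on a good script at most doubles a non-negative expectation. Hence the counter has
$$\text{error}\le1+\frac{32}{km}\max_z\mathbb E_z\ell.\tag{6}$$

*Step 3: the planted signs are almost fair.* Fix $z$. After masking block $a$ and until the next block, $U=D-Z_a$. So the phase boundaries are stopping times of $\xi$.

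Let $\Sigma_a$ be the sum of $\xi$ over masking block $a$. Given the past, this block has density $1+z_a\Sigma_a/m$ with respect to fair signs. All other signs are fair. Hence the density of $\xi$ with respect to a fair sequence is
$$\prod_{a}\left(1+\frac{z_a\Sigma_a}m\right)\le\exp\left(\frac1m\sum_az_a\Sigma_a\right).$$
Under $\mathbb P_z$, the sum $\sum_az_a\Sigma_a$ is $k$ plus a sum of fewer than $km$ independent fair signs. By Hoeffding's inequality it exceeds $m$ with probability at most $e^{-k^3/8}$. Therefore
$$\mathbb E_z\ell\le e\,\mathbb E\ell+n^2e^{-k^3/8}\le e\,\mathbb E\ell+1,$$
where $\mathbb E$ refers to fair signs. Combining this with (6) gives
$$\mathbb E\ell\ge\frac{km}{32e}\,(\text{error}-2),\qquad km=\Omega(\sqrt n).\tag{7}$$
As $k\ge\epsilon^{-2}$, Fact 3 proves the first claim.

*Step 4: lazy trackers.* Let $z$ be uniform. At the moment $\widehat Z_a$ is computed, let $Q_a$ be the number of queries that have contained a slot. Let $P_a$ be the number of $z_1,\dots,z_a$ not yet queried.

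Condition on the script, the tracker's own coins and the answers so far. These determine $\widehat Z_a$. The likelihood of $z$ is a product with one factor per query, and different factors involve disjoint sets of coordinates. These sets are therefore conditionally independent, and the unqueried coordinates remain uniform.

Flipping a coordinate changes its factor by at most a factor $e$. So, given the other coordinates, it has variance at least $4e/(1+e)^2>3/4$. The sum over each non-empty set thus has variance at least $3/4$, and
$$\mathbb E(\widehat Z_a-Z_a)^2\ge\tfrac34\,\mathbb E[Q_a+P_a].$$

The sequence $Q_a$ is non-decreasing, and $P_a=P_{a-1}+1$ whenever $Q_a=Q_{a-1}$. If $Q_{\lfloor k/2\rfloor}\ge\sqrt k/8$, then $\sum_aQ_a\ge k^{3/2}/16$.

Otherwise, take $\lfloor\sqrt k/2\rfloor$ disjoint windows of $\lfloor\sqrt k\rfloor$ consecutive phases among the first $\lfloor k/2\rfloor$. In at least $\sqrt k/4$ of them $Q_a$ never increases. Each of these adds at least $k/4$ to $\sum_aP_a$.

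In both cases $\sum_a(Q_a+P_a)\ge k^{3/2}/16$. So the error is at least $3\sqrt k/64$, and (7) proves the second claim. □

*Proof of Lemma 10.* The event $\{s<\tau,\ g_{s+1}=-1\}$ is determined just before the $(s+1)$-th reward from the pair is seen. At that moment the likelihood ratio of $\mathbb P_i$ to $\mathbb Q$ is $\Lambda_s^+$. Thus
$$\mathbb E_iN_j=\mathbb E_{\mathbb Q}\sum_{s<\tau}\Lambda_s^+\mathbf 1\{g_{s+1}=-1\},\qquad \mathbb E_jN_i=\mathbb E_{\mathbb Q}\sum_{s<\tau}\Lambda_s^-\mathbf 1\{g_{s+1}=+1\},$$
where the second identity follows by symmetry. Add the two, and note that $\Lambda_s^+-\Lambda_s^-$ has the sign of $D_s$. □

*Proof of Lemma 11.* For a probe with mean $1/2-\eta$, the process $e^{\lambda S_j}$ is a martingale with mean $1$. So on $\nu_0$ some score reaches $h$ with probability at most $K'e^{-\lambda h}=\alpha$. The probes cost at most $K'n^2\le n^3$, which proves the first claim.

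On $\nu_i$, Wald's identity gives $2\eta\,\mathbb E_iN_i=\mathbb E_iS_i\le h$.

For the last claim, draw the rewards of each probe in advance. By Hoeffding's inequality and the martingale $e^{-\lambda S_i}$, the following hold except with probability $(K'+1)e^{-n/2}$:

- After $n^2$ of its own pulls, each probe $j\ne i$ has score at most $-\eta n^2$.
- After $n^2$ of its own pulls, probe $i$ has score at least $\eta n^2\ge h$.
- The score of probe $i$ always stays above $-\eta n^2$.

In that case no probe is pulled more than $n^2$ times, and $\pi$ commits to *yes*. So *no* contributes at most $V(K'+1)e^{-n/2}\le1$. □

*Proof of Lemma 12.* Choose one of the $T$ rounds uniformly and independently. Let $Y$ be the event that $\pi'$ pulls *yes* in that round. Every sub-optimal pull costs at least $\Delta$. By the hypothesis and Lemma 11,
$$\mathbb P_0\{Y\}\le\alpha+2n^{-11},\qquad\mathbb P_i\{\overline Y\}\le3n^{-11}\quad(i\ge1).$$

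Let $\mathbb P_*$ refer to $\nu_0$ with the means of *yes* and *no* swapped. The KL divergence between $\mathbb P_0$ and $\mathbb P_*$ is at most $16T\Delta^2/3$. By Pinsker's inequality, their total variation distance is at most $2V/\sqrt T\le2n^{-11}$. Hence
$$\mathbb P_*\{Y\}\le\alpha(1+1/n).$$

Let $E_i$ be the event that $Y$ occurs and probe $i$ has the strictly largest final score. These events are disjoint. We have $d\mathbb P_i/d\mathbb P_*=e^{\lambda S_i}$, and $\mathbb E_ie^{\lambda S_j}=1$ for $j\ne i$. Therefore
$$\begin{aligned}\mathbb P_i\{\overline{E_i}\}&\le\mathbb P_i\{\overline Y\}+\mathbb P_i\{Y,\ e^{\lambda S_i}\le n^5\}+\sum_{j\ne i}\mathbb P_i\{e^{\lambda S_j}>n^5\}\\&\le3n^{-11}+n^5\,\mathbb P_*\{Y\}+K'n^{-5}\ \le\ \delta:=4n^{-4}.\end{aligned}\tag{8}$$

Let $\mathrm{ent}$ denote binary entropy in nats. The chain rule and data processing for KL divergence give
$$2\eta\lambda\,\mathbb E_iN_i=\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_*)\ge(1-\delta)\ln\frac1{\mathbb P_*\{E_i\}}-\mathrm{ent}(\delta).$$
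Since $\sum_i\mathbb P_*\{E_i\}\le\alpha(1+1/n)$, Jensen's inequality shows that the average of these logarithms over $i$ is at least $\lambda h-1/n$. As $\lambda h=O(\log n)$, the average of the right-hand sides is at least $\lambda h-2/n$. Dividing by $2\eta\lambda\ge8/n$ proves the first claim.

Finally, $\mathbb E_{\mathbb Q}\rho^\tau=\mathbb E_{\mathbb Q}\sqrt{\Lambda^+_\tau\Lambda^-_\tau}$. Apply Cauchy–Schwarz separately on $E_i$ and on its complement. Since $E_i\subseteq\overline{E_j}$, (8) gives
$$\mathbb E_{\mathbb Q}\rho^\tau\le\sqrt{\mathbb P_j\{E_i\}}+\sqrt{\mathbb P_i\{\overline{E_i}\}}\le2\sqrt\delta=4n^{-2}.\qquad\square$$

## E PROOF OF PROPOSITION 6

Let $T$ be large, $\Delta=1/(10\sqrt T)$ and $V=\Delta T$. Consider the instances
$$\mu=(1/2+\Delta,\ 1/2,\ 0),\qquad\mu'=(1/2,\ 1/2+\Delta,\ 500/V).$$
Let $\pi$ pull arm 3 for $\lceil V/100\rceil$ rounds. It then commits to arm 2 if it saw a one, and to arm 1 otherwise. On both instances its regret is at most $\lceil V/100\rceil+Ve^{-5}\le V/50$.

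Suppose a private $\pi'$ has regret at most $V/20$ on $\mu$. By Markov's inequality, the event $\{N_1\ge T/2,\ N_3\le V\}$ has probability at least $0.9$.

Raise the third mean to $500/V$. Along any fixed sequence of pulls in this event, the expected number of changed observations is at most $500$. By privacy and Jensen's inequality, the event still has probability at least $0.9e^{-500\epsilon}\ge0.54$.

Now swap the first two means. By Pinsker's inequality this changes the probability by at most $0.16$. So $\mathcal R(\pi',\mu')\ge0.38\cdot V/2>V/20$. Every private algorithm therefore exceeds the regret of $\pi$ by at least $V/20-V/50=\Omega(\sqrt T)$ on one of the two instances. □
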